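\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Yh}{\widehat Y_{\rm GEC}}

\title{\bf Generalized entropy calibration\\ when participation is dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who volunteer for a survey often influence one another. We extend the linearization theorem of Kwon, Kim and Qiu for generalized entropy calibration to this setting. No mixing condition is imposed, and the calibration multiplier need not converge. For a population of size $N$, expected sample size $n$ and $p$ calibration variables, we obtain a finite-sample remainder of order $\kappa pN/n$ and show that this order is optimal. The index $\kappa$ measures negative feedback only, and equals one whenever participants do not discourage each other. We also prove a Berry--Esseen bound for the studentized estimator. It shows that the variance estimator derived for independent participation remains doubly robust, once propensities are conditioned on the decisions of the other units. The results cover peer effects with multiple equilibria and soft quotas. For peer effects on an unobserved random network, we find that the critical degree for valid inference is $\sqrt N$.
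\end{abstract}

\section{Introduction}

Calibration to known population totals is a standard remedy for selection bias in voluntary surveys. Kwon, Kim and Qiu (2024a), henceforth KKQ, studied a large class of such methods under the name generalized entropy calibration (GEC). Their main theorem states that the GEC estimator of a total equals a regression-type linear statistic up to $o_p(n^{-1/2}N)$, whether or not any working model holds. Double robustness and a simple variance estimator follow from it. The theorem presupposes that the Lagrange multiplier has a probability limit, and the variance calculations treat participation decisions as independent. Both premises are doubtful when invitations spread by word of mouth or when recruiters react to the composition of the sample.

The available theory is of two kinds. The first assumes independent participation. It includes Chan, Yam and Zhang (2016) and Chen, Li and Wu (2020). Under independence, errors of relative order $p/n$, and hence a barrier at $p\asymp\sqrt n$, are known for inverse propensity weighting (Su et al., 2023) and for Z-estimators (Lin et al., 2024). Those papers pass the barrier by changing the estimator.

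The second kind is design-based. It allows dependence, under conditions that make the Horvitz--Thompson estimator $\sqrt n$-consistent, and it estimates variances from joint inclusion probabilities (Deville and S\"arndal, 1992; Breidt and Opsomer, 2017; Kwon, Kim and Qiu, 2024b). In a voluntary survey those probabilities are unknown. Moreover, peer effects can make the Horvitz--Thompson estimator inconsistent even when the true inclusion probabilities are used. Recent extensions of GEC concern machine-learning predictors (Lee and Kim, 2026) and data integration (Leedy and Kim, 2026). We know of no linearization or normal approximation for calibration estimators that covers such strong dependence.

In this paper we give both, for the unmodified estimator and variance estimator of KKQ. We replace the propensity score by the probability of participating given everyone else's decision. The linearization then holds in finite samples, with growing dimension, and with no restriction on positive dependence other than bounds on these probabilities. Its remainder has the optimal order in both the dimension and the amount of negative feedback. We then bound the error of the normal approximation, and determine when an unobserved contact network can be ignored.

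Our tools come from the study of random fields. Centering at conditional means goes back to the pseudolikelihood of Besag (1975). Our concentration lemma is a one-sided variant of the argument of Chatterjee (2007). Comets and Jan\v zura (1998) and Deb (2025) proved central limit theorems without mixing for conditionally centered sums. They assume locality or smoothness of the conditional laws, and their studentizers contain cross terms between units. We need neither assumption, and our studentizer is computed without knowledge of the interactions. The last step of our normal approximation follows the zero-bias idea of Goldstein and Reinert (1997).

Section 2 gives the notation and describes the participation mechanisms. Section 3 contains the linearization and the normal approximation. Section 4 treats peer effects and quotas, and Section 5 concludes. All proofs of theorems are in the Appendix.

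\section{Basic setup}

Let $U=\{1,\dots,N\}$ index a population with fixed values $x_i\in\mathbb R^p$ and $y_i\in\mathbb R$. We assume that $x_i^\top a=1$ for all $i$ and some vector $a$. Let $\delta_i$ indicate membership of the sample $S$. The target is $Y=\sum_{i\in U}y_i$, and $\sum_{i\in U}x_i$ is known.

Let $G$ be strictly convex and differentiable, with convex conjugate $\rho$, and write $\rho^{(k)}$ for the $k$th derivative. The GEC weights minimize $\sum_{i\in S}G(\omega_i)$ among weights that reproduce the total of $x$. They equal $\hat\omega_i=\rho^{(1)}(x_i^\top\hat\lambda)$ whenever $\hat\lambda$ solves
\begin{equation}\label{cal}
\sum_{i\in S}\rho^{(1)}(x_i^\top\hat\lambda)x_i=\sum_{i\in U}x_i .
\end{equation}
Let $\hat\gamma$ be the coefficient of the least squares regression of $y_i$ on $x_i$ in $S$, with weights $\rho^{(2)}(x_i^\top\hat\lambda)$. The estimators of KKQ are
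\[
\Yh=\sum_{i\in S}\hat\omega_iy_i,\qquad
\hat V=\sum_{i\in S}\hat\omega_i(\hat\omega_i-1)(y_i-x_i^\top\hat\gamma)^2 .
\]
Their Theorem 1 asserts, under regularity conditions that are not listed, that
\begin{equation}\label{old}
\Yh=\sum_{i\in U}\eta_i+o_p(n^{-1/2}N),\qquad
\eta_i=x_i^\top\gamma^*+\delta_i\rho^{(1)}(x_i^\top\lambda^*)(y_i-x_i^\top\gamma^*),
\end{equation}
where $\lambda^*$ and $\gamma^*$ are the probability limits of $\hat\lambda$ and $\hat\gamma$.

To see what dependence can do, take $x_i=1$ and
\begin{equation}\label{cw}
P(S)\propto\exp\{b(|S|-N/2)^2/(2N)\},\qquad b>4 .
\end{equation}
This is the Curie--Weiss law, which underlies the social interaction model of Brock and Durlauf (2001). Every inclusion probability is $1/2$, but $|S|/N$ has a two-point limiting distribution (Ellis and Newman, 1978). So the Horvitz--Thompson estimator $2|S|$ of $N$ is inconsistent, and $\hat\lambda$ has no constant limit.

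We allow $\delta=(\delta_1,\dots,\delta_N)$ to have any law that gives every sample positive probability. The law may depend on all the $x$- and $y$-values. Put $n=E|S|$ and $f=n/N$, and define the \emph{conditional propensity}
\[
\pi_i=\pi_i(\delta)=P(\delta_i=1\mid\delta_j,\ j\ne i).
\]
Let $\delta^{i,0}$ and $\delta^{i,1}$ denote $\delta$ with its $i$th entry set to $0$ and $1$. The most that unit $i$ can discourage unit $j$ is
\[
K_{ij}=\max_\delta\{\pi_j(\delta^{i,0})-\pi_j(\delta^{i,1})\}_+ .
\]
We define the \emph{feedback index}
\[
\kappa=1+\max_i\max\Big\{\sum_jK_{ij},\ \sum_jK_{ji}\Big\}.
\]
Encouragement does not contribute to $\kappa$. The case $\kappa=1$ is the lattice condition of Fortuin, Kasteleyn and Ginibre (1971). It contains independent participation and (\ref{cw}). More generally, it contains every law $P(S)\propto\exp(\sum_{A\subset S}J_A)$ with $J_A\ge0$ for $|A|\ge2$, whatever the range or order of the interactions.

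\section{Generalized entropy calibration under dependence}

We keep the form of $\eta_i$ in (\ref{old}), and define $\lambda^*$ and $\gamma^*$ by the population equations
\begin{equation}\label{pop}
\sum_{i\in U}\pi_i\rho^{(1)}(x_i^\top\lambda^*)x_i=\sum_{i\in U}x_i,\qquad
\sum_{i\in U}\pi_i\rho^{(2)}(x_i^\top\lambda^*)(y_i-x_i^\top\gamma^*)x_i=0 .
\end{equation}
Under independence these vectors are nonrandom, and they are the finite-population versions of the limits used by KKQ. In general they depend on the sample, but only through the conditional propensities. Write $\omega_i^*=\rho^{(1)}(x_i^\top\lambda^*)$ and $r_i=y_i-x_i^\top\gamma^*$. Then
\begin{equation}\label{dec}
\sum_{i\in U}\eta_i-Y=\sum_{i\in U}(\delta_i-\pi_i)\omega_i^*r_i+B,\qquad
B=\sum_{i\in U}(\pi_i\omega_i^*-1)r_i .
\end{equation}
We call $B$ the conditional bias. By (\ref{pop}), it is unchanged if $r_i$ is replaced by $y_i-x_i^\top\gamma$ for any $\gamma$.

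Since $x_i$ contains an intercept, an increasing affine change in the argument of $\rho^{(1)}$ affects neither the weights nor the regression coefficients. We allow such a change, put $\psi=f\rho^{(1)}$, and assume the following for some constants $\ell,L\ge1$.
\begin{enumerate}
\item[(C1)] $N^{-1}\sum_{i\in U}x_ix_i^\top=I_p$ and $\max_i\|x_i\|^2\le Lp$.
\item[(C2)] $f/L\le\pi_i\le Lf$ for all $i$ and $\delta$.
\item[(C3)] On $[-\ell-1,\ell+1]$, $\psi$ is twice continuously differentiable, $|\psi|\le L$, $|\psi''|\le L$ and $1/L\le\psi'\le L$.
\item[(C4)] For every $\delta$, $\lambda^*$ exists and $\max_i|x_i^\top\lambda^*|\le\ell$.
\item[(C5)] $|y_i|\le L$ and $|x_i^\top\gamma^*|\le L$ for all $i$ and $\delta$.
\end{enumerate}
Condition (C1) is a choice of basis together with a bound on the leverages. Condition (C2) is positivity, and it permits $n/N\to0$. For the entropies in Table 1 of KKQ, (C3) and (C4) hold when $\lambda^*$ exists and $f\omega_i^*$ is bounded away from zero and infinity. For the shifted Kullback--Leibler entropy, $f(\omega_i^*-1)$ takes the place of $f\omega_i^*$. Below, $c$, $c_0$ and $C$ are positive constants that depend only on $\ell$ and $L$.

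\begin{theorem}\label{main}
Assume (C1)--(C5). Let $t\ge1$ and $m=\kappa(p+t)$, and suppose that $pm\le c_0n$. With probability at least $1-e^{-t}$, equation (\ref{cal}) has a unique solution,
\begin{equation}\label{new}
\Big|\Yh-\sum_{i\in U}\eta_i\Big|\le C\,\frac Nn\,\kappa(p+t),
\end{equation}
and
\[
\Big|\sum_{i\in U}\eta_i-Y-B\Big|\le CN\sqrt{m/n},\qquad
\|\hat\lambda-\lambda^*\|+\|\hat\gamma-\gamma^*\|\le C\sqrt{m/n}.
\]
In particular, (\ref{old}) holds whenever $\kappa p=o(\sqrt n)$.
\end{theorem}

Like the theorem of KKQ, this result uses no working model. For independent participation and fixed $p$, it gives their expansion with remainder $O_p(N/n)$. The same remainder now holds for every mechanism with $\kappa=1$ that satisfies the conditions, including (\ref{cw}). The next theorem shows that the order of (\ref{new}) and the condition $\kappa p=o(\sqrt n)$ cannot be improved.

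\begin{theorem}\label{sharp}
Let $p\to\infty$ and $\kappa_0\ge2$ satisfy $\kappa_0p\log N=o(N)$, with $N$ a multiple of $2p$. There are populations and mechanisms satisfying (C1)--(C5) with fixed $\ell$ and $L$, with $n\asymp N$ and $\kappa\le\kappa_0$, for which
\[
\Yh-\sum_{i\in U}\eta_i=-\{1/4+o_p(1)\}(\kappa_0-1)p .
\]
\end{theorem}

For inference we consider two working models.
\begin{enumerate}
\item \textbf{Outcome regression model.} Here $y_i=x_i^\top\beta+e_i$. The $e_i$ are independent of $\delta$ and are independent draws from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
\item \textbf{Conditional propensity model.} Here $\pi_i$ is close to $1/\rho^{(1)}(x_i^\top\phi)$, where $\phi$ may be an arbitrary function of the sample. The error of this model is $\varepsilon_0$, defined by
\[
\varepsilon_0^2=\min_{\phi:\ \max_i|x_i^\top\phi|\le\ell}\ \frac1N\sum_{i\in U}\{\pi_i\rho^{(1)}(x_i^\top\phi)-1\}^2 .
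\]
\end{enumerate}
Let $\varepsilon^2=N^{-1}\sum_{i\in U}(\pi_i\omega_i^*-1)^2$. Let $T=(\Yh-Y)/\hat V^{1/2}$, with $T=0$ if this ratio is undefined, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{clt}
Assume (C1)--(C4), and that $\psi\ge f+1/L$ on $[-\ell-1,\ell+1]$.
\begin{enumerate}
\item[(a)] If (C5) holds and $\min_\gamma N^{-1}\sum_{i\in U}(y_i-x_i^\top\gamma)^2\ge1/L$, then
\begin{equation}\label{be}
\sup_z|P(T\le z)-\Phi(z)|\le C\Big(\frac{\kappa p}{\sqrt n}+E\varepsilon+\frac{\sqrt n}{N}E|B|\Big).
\end{equation}
The right side is at most $C(\kappa p/\sqrt n+\sqrt n\,E\varepsilon_0)$.
\item[(b)] If the outcome regression model holds and $\kappa p^2=o(n)$, then $T\to N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

Thus, when $\kappa p=o(\sqrt n)$, the usual Wald interval is valid if the outcome model holds or if $E\varepsilon_0=o(n^{-1/2})$. Although $\hat V$ contains no covariance terms, it needs no correction for dependence. Nor does $n\hat V/N^2$ have to converge to a constant. With independent participation and a correct propensity model, $\varepsilon_0=0$ and the coverage error is $O(p/\sqrt n)$.

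\begin{remark}\label{auto}
Take the shifted Kullback--Leibler entropy, for which $\rho^{(1)}(\nu)=1+e^\nu$, so that $\psi(\nu)=f+e^\nu$ after a shift. Suppose that $p$ is fixed, the $y_i$ are bounded and the $\pi_i$ are bounded away from one. Then (C1) and (C2) imply (C3)--(C5) and the lower bound on $\psi$ in Theorem \ref{clt}, with larger constants. Indeed, $\lambda^*$ minimizes
\[
N^{-1}\sum_{i\in U}\{(\pi_i/f)e^{x_i^\top\lambda}-(1-\pi_i)x_i^\top\lambda\}.
\]
This function is at most $L$ at the origin. It is at least $cN^{-1}\sum_i|x_i^\top\lambda|-C$, which is at least $c\|\lambda\|/\sqrt{Lp}-C$. Hence $\lambda^*$ exists and is bounded, and then so is $\gamma^*$.
\end{remark}

\begin{remark}
If units decide in a known order, one may instead take $\pi_i=P(\delta_i=1\mid\delta_1,\dots,\delta_{i-1})$ in (\ref{pop}) and (C1)--(C5). Theorem \ref{main} then holds with $\kappa$ replaced by one, because the martingale Bernstein inequality supplies Lemma \ref{bern} of the Appendix. For mutual influence, however, sequential propensities involve a sum over all later decisions. The conditional propensities are explicit, and they are the ones used in Theorem \ref{clt}.
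\end{remark}

\section{Peer effects and quotas}

We now verify the hypotheses for two families of mechanisms. In this section the entropy is the shifted Kullback--Leibler entropy, $p$ is fixed and (C1) holds. We also assume that $|y_i|\le L$ and $\min_\gamma N^{-1}\sum_i(y_i-x_i^\top\gamma)^2\ge1/L$. Constants may depend on $p$ and on the fixed parameters of the mechanism. The analyst knows none of these parameters.

\begin{enumerate}
\item \textbf{Interaction through the composition of the sample.} For some $1\le n_0\le N$,
\begin{equation}\label{comp}
P(S)\propto(n_0/N)^{|S|}\exp\Big\{n_0\Lambda\Big(n_0^{-1}\sum_{i\in S}x_i\Big)\Big\}.
\end{equation}
Here $\Lambda$ is any twice continuously differentiable function with $\|\nabla\Lambda\|\le L$ and $\|\nabla^2\Lambda\|\le\kappa_0$. Both $\Lambda$ and $\kappa_0\ge1$ may change with $N$. A linear $\Lambda$ gives the logistic propensity model. Nonlinear choices give conformity, as in (\ref{cw}), or penalties for missing a quota.

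\item \textbf{Interaction on an unobserved network.} Let $A_{ij}=A_{ji}$, $i<j$, be independent Bernoulli variables with means $(d/N)x_i^\top\Gamma x_j$, and let $A_{ii}=0$. Here $\Gamma$ is a fixed symmetric matrix with $0\le x_i^\top\Gamma x_j\le1$, and $(\log N)^2\le d\le N$. Given the network,
\begin{equation}\label{net}
P(S\mid A)\propto\exp\Big\{\sum_{i\in S}x_i^\top\theta_0+\frac bd\sum_{i<j}A_{ij}\delta_i\delta_j\Big\},
\end{equation}
where $\theta_0$ and $b\ge0$ are fixed and arbitrary. This includes block models whose block indicators are calibration variables.
\end{enumerate}

\begin{theorem}\label{ex}
\begin{enumerate}
\item[(a)] Under (\ref{comp}), $\sup_z|P(T\le z)-\Phi(z)|\le C\kappa_0/\sqrt n$.
\item[(b)] Under (\ref{net}), $\Yh-Y=O_p(\sqrt N+N/d)$. If $d/\sqrt N\to\infty$, then $T\to N(0,1)$ in distribution.
\item[(c)] There is an instance of (\ref{net}) in which $|T|\to\infty$ in probability whenever $(\log N)^2\le d=o(\sqrt N)$.
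\end{enumerate}
\end{theorem}

Part (a) is uniform in $\Lambda$. For bounded $\kappa_0$, the classical rate $n^{-1/2}$ therefore persists when there are several equilibria, and also at critical points, where the sample size itself has non-normal fluctuations. Parts (b) and (c) identify $\sqrt N$ as the degree above which the network can always be ignored. Deb and Mukherjee (2023) found the same threshold for a different question, the fluctuations of the magnetization in Ising models on approximately regular graphs.

\section{Concluding remark}

The regression form of the GEC estimator does not depend on independent participation, or on the convergence of the multiplier. Under (C1)--(C5), its accuracy is governed by the number of calibration variables and the amount of negative feedback. The weights and standard errors of KKQ can be used unchanged when either working model of Section 3 holds.

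Several questions remain open. We have assumed bounded residuals and weights, and have not treated the two-step estimator of KKQ. Exact quotas violate (C2), and Theorem \ref{ex}(a) covers soft quotas only for $\kappa_0=o(\sqrt n)$. Finally, Theorem \ref{ex}(c) shows that sparse networks cannot in general be ignored. Calibrating on the number of participating contacts is a natural remedy, but it requires a theory for calibration variables that depend on the sample.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $\xi_i=\delta_i-\pi_i$. Sums without a stated range are over $U$. Conditioning on all coordinates but the $i$th gives, for any function $F$,
\begin{equation}\label{ibp}
E\{\xi_iF(\delta)\}=E\big[\pi_i(1-\pi_i)\{F(\delta^{i,1})-F(\delta^{i,0})\}\big].
\end{equation}

\subsection*{Proof of Theorem \ref{main}}

\begin{lemma}\label{bern}
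Under (C2), for every nonrandom $a\in\mathbb R^N$ and $t>0$,
\[
P\big\{|a^\top\xi|>4\sqrt{Lf\kappa t}\,\|a\|+2\kappa t\|a\|_\infty\big\}\le4e^{-t}.
\]
\end{lemma}

\begin{proof}
First let $a\ne0$ have nonnegative entries. Put $Z=a^\top\xi$ and $M(s)=Ee^{sZ}$. Then
\[
Z(\delta^{i,1})-Z(\delta^{i,0})\le b_i:=a_i+\sum_jK_{ij}a_j .
\]
The bounds on the row and column sums of $K$ give $\|b\|_\infty\le\kappa\|a\|_\infty$ and $a^\top b\le\kappa\|a\|^2$. Also,
\[
E\{(1-\pi_i)e^{sZ(\delta^{i,0})}\}=E\{(1-\delta_i)e^{sZ}\}\le M(s).
\]
Let $s_0=1/(\kappa\|a\|_\infty)$ and apply (\ref{ibp}) to $F=e^{sZ}$. For $0\le s\le s_0$ we get
\[
M'(s)\le Lf\sum_ia_i(e^{sb_i}-1)M(s)\le2sLf\,a^\top b\,M(s).
\]
For $s\le0$, the difference in (\ref{ibp}) is at least $(e^{sb_i}-1)e^{sZ(\delta^{i,0})}\ge sb_ie^{sZ(\delta^{i,0})}$. Hence $M'(s)\ge sLf\,a^\top b\,M(s)$.

Integration gives $\log M(s)\le vs^2$ for $|s|\le s_0$, where $v=Lf\kappa\|a\|^2$. Markov's inequality with $|s|=\min(\sqrt{t/v},s_0)$ yields $P(|Z|>2\sqrt{vt}+t/s_0)\le2e^{-t}$. For general $a$, apply this to the positive and negative parts.
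\end{proof}

Since $\lambda^*$ and $\gamma^*$ are random, we need a uniform version.

\begin{lemma}\label{unif}
Under the hypotheses of Theorem \ref{main}, the following hold together with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] The eigenvalues of $\sum_{i\in S}x_ix_i^\top$ lie in $[n/(2L),2Ln]$, and $|S|\le2Ln$.
\item[(ii)] Let $h(\nu,r)$ be any of $\psi(\nu)$, $\psi(\nu)r$, $\psi'(\nu)r$ and $r^2$. Then
\[
\Big\|\sum_i\xi_ih(x_i^\top\lambda^*,r_i)x_i\Big\|+\Big|\sum_i\xi_ih(x_i^\top\lambda^*,r_i)\Big|\le C\sqrt{nm}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (C1), the vector that produces the intercept has norm one. So the scalar assertions follow from the matrix and vector assertions.

For a unit vector $u$, the vector with entries $(x_i^\top u)^2$ has maximum entry at most $Lp$ and squared norm at most $LpN$. Apply Lemma \ref{bern}, with $C(p+t)$ in place of $t$, on a $1/4$-net of the sphere with at most $9^p$ points. With probability at least $1-e^{-t}/2$,
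\[
\Big\|\sum_i\xi_ix_ix_i^\top\Big\|\le C(\sqrt{npm}+pm)\le n/(2L),
\]
provided $c_0$ is small. The eigenvalues of $\sum_i\pi_ix_ix_i^\top$ lie in $[n/L,Ln]$, so (i) follows.

For (ii), let $\Theta$ be the set of $\vartheta=(\lambda,\gamma,u)$ with $\max_i|x_i^\top\lambda|\le\ell$, $\max_i|x_i^\top\gamma|\le L$ and $\|u\|\le1$. It is the unit ball of a norm $\|\cdot\|_\Theta$ on $\mathbb R^{3p}$. Put $a_i(\vartheta)=h(x_i^\top\lambda,y_i-x_i^\top\gamma)x_i^\top u$. Since $h$ is bounded and Lipschitz on the relevant rectangle,
\[
\|a(\vartheta)-a(\vartheta')\|\le C\sqrt N\|\vartheta-\vartheta'\|_\Theta,\qquad
\|a(\vartheta)-a(\vartheta')\|_\infty\le C\sqrt p\,\|\vartheta-\vartheta'\|_\Theta .
\]
Choose $2^{-k}$-nets $\Theta_k$ of $\Theta$ with $|\Theta_k|\le(3\cdot2^k)^{3p}$ and $\Theta_0=\{0\}$. Link each point of $\Theta_k$ to a nearest point of $\Theta_{k-1}$. Apply Lemma \ref{bern} to the increment along each link, with $Ck(p+t)$ in place of $t$. The total failure probability, over all links and the four functions $h$, is at most $e^{-t}/2$. Otherwise, since $a(0)=0$ and $a$ is continuous,
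\[
\sup_{\vartheta\in\Theta}|a(\vartheta)^\top\xi|\le C\sum_{k\ge1}2^{-k}(\sqrt{knm}+km\sqrt p)\le C\sqrt{nm}.
\]
The last step uses $pm\le c_0n$. By (C4) and (C5), we may take $(\lambda,\gamma)=(\lambda^*,\gamma^*)$.
\end{proof}

The next lemma is deterministic. We will use it again to delete single units.

\begin{lemma}\label{det}
Assume (C1) and (C3). Let $S'\subset U$ be such that the eigenvalues of $\sum_{i\in S'}x_ix_i^\top$ lie in $[n/(4L),2Ln]$. Let $\lambda_0$ and $\gamma_0$ satisfy $|x_i^\top\lambda_0|\le\ell+1/2$ and $|r_{0i}|\le2L+1$ for all $i\in U$, where $r_{0i}=y_i-x_i^\top\gamma_0$. Put
\[
u_0=\sum_{i\in S'}\psi(x_i^\top\lambda_0)x_i-f\sum_ix_i,\qquad
u_1=\sum_{i\in S'}\psi'(x_i^\top\lambda_0)r_{0i}x_i,\qquad
\tau=\|u_0\|+\|u_1\|.
\]
If $\tau\sqrt p\le cn$, then (\ref{cal}) has a unique solution for the sample $S'$. The estimators computed from $S'$ satisfy $\max_{i\in U}|x_i^\top(\hat\lambda-\lambda_0)|\le1/2$,
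\[
\|\hat\lambda-\lambda_0\|+\|\hat\gamma-\gamma_0\|\le\frac{C\tau}n,\qquad
\Big|f\Yh-f\sum_ix_i^\top\gamma_0-\sum_{i\in S'}\psi(x_i^\top\lambda_0)r_{0i}\Big|\le\frac{C\tau^2}n .
\]
\end{lemma}

\begin{proof}
Consider the ball of radius $R=1/(2\sqrt{Lp})$ around $\lambda_0$. On it, $|x_i^\top(\lambda-\lambda_0)|\le1/2$ for all $i$. So $\sum_{i\in S'}\psi(x_i^\top\lambda)x_i-f\sum_ix_i$ is the gradient of a function that is strongly convex on the ball, with modulus $\mu=n/(4L^2)$. For small $c$ we have $\|u_0\|<\mu R$, and the outward derivative on the boundary is positive. The minimizer is therefore interior and solves (\ref{cal}). Moreover, $h=\hat\lambda-\lambda_0$ satisfies $\|h\|\le\|u_0\|/\mu$. The solution is unique because $\rho^{(1)}$ is strictly increasing.

By calibration, the expression in the last bound equals
\[
\sum_{i\in S'}\{\psi(x_i^\top\hat\lambda)-\psi(x_i^\top\lambda_0)\}r_{0i}
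=h^\top u_1+O\Big\{\sum_{i\in S'}(x_i^\top h)^2\Big\}=O(\tau^2/n).
\]
Finally,
\[
\sum_{i\in S'}\psi'(x_i^\top\hat\lambda)x_ix_i^\top(\hat\gamma-\gamma_0)
=u_1+\sum_{i\in S'}\{\psi'(x_i^\top\hat\lambda)-\psi'(x_i^\top\lambda_0)\}r_{0i}x_i .
\]
The last sum has norm at most $C\sup_{\|u\|=1}\sum_{i\in S'}|x_i^\top h||x_i^\top u|\le Cn\|h\|$. This gives the bound for $\hat\gamma$.
\end{proof}

To prove the theorem, work on the event of Lemma \ref{unif} and take $(S',\lambda_0,\gamma_0)=(S,\lambda^*,\gamma^*)$. By (\ref{pop}),
\[
u_0=\sum_i\xi_i\psi(x_i^\top\lambda^*)x_i,\qquad u_1=\sum_i\xi_i\psi'(x_i^\top\lambda^*)r_ix_i .
\]
Thus $\tau\le C\sqrt{nm}$, and Lemma \ref{det} applies if $c_0$ is small. It gives (\ref{new}) and the bounds for $\hat\lambda$ and $\hat\gamma$. The remaining bound follows from (\ref{dec}) and Lemma \ref{unif}(ii). If $\kappa p=o(\sqrt n)$, let $t\to\infty$ with $\kappa t=o(\sqrt n)$ to obtain (\ref{old}). \qed

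\subsection*{Proof of Theorem \ref{sharp}}

Divide $U$ into $p$ independent strata of size $2M$, and let $x_i$ be $\sqrt p$ times the vector of stratum indicators. Then $\Yh$ is the post-stratified estimator, whatever the entropy. Note that $\kappa_0\log N=o(M)$.

In each stratum, $M$ units have $y_i=0$ and participate with probability $1/2$, independently of all other units. The other $M$ units have $y_i=1$. When $k$ other members of this second group participate, a member has conditional propensity
\[
\pi(k)=1/2-\chi\{(\kappa_0-1)(k-M/2)/M\},
\]
where $\chi$ truncates to $[-1/4,1/4]$. Such a law is obtained by giving each configuration with $k$ participants the weight $\prod_{j=0}^{k-1}\pi(j)/\{1-\pi(j)\}$. We have $\kappa\le\kappa_0$ and $\omega_i^*\in[8/5,8/3]$. So (C1)--(C5) hold, for example with the Kullback--Leibler entropy.

Fix a stratum. Let $X_0$ and $X_1$ be the sums of $\xi_i$ over its two groups, and let $M/2+Z$ be the number of participants in the second group. By Lemma \ref{bern}, $EX_0^4+EX_1^4=O(\kappa_0^2M^2)$. By the same lemma, outside an event of probability $O(N^{-10})$, we have $|X_0|+|X_1|=o(M)$ uniformly over the strata. Now
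\[
X_1=Z+M\chi\{(\kappa_0-1)Z/M\}+O(\kappa_0),
\]
and the first two terms have the same sign. Outside the exceptional event the truncation is therefore inactive, $\pi_i=1/2+o(1)$, and $X_1=\kappa_0Z+O(\kappa_0)$. By (\ref{ibp}), $E(X_1Z)=\{1+o(1)\}M/4$. It follows that $EX_1^2=\{1+o(1)\}\kappa_0M/4$, while $EX_0^2=M/4$.

Let $\Pi$ be the sum of the $\pi_i$ over the stratum, and let $\bar y$ be the $\pi$-weighted mean of $y$ there. Outside the exceptional event, $\Pi/M\to1$ and $\bar y\to1/2$ uniformly. The stratum contributes
\[
\Big(\frac{2M}{\Pi+X_0+X_1}-\frac{2M}\Pi\Big)\{(1-\bar y)X_1-\bar yX_0\}
=-\frac{X_1^2-X_0^2}M+o\Big(\frac{X_0^2+X_1^2}M\Big)
\]
to $\Yh-\sum_i\eta_i$. Sum over the $p$ independent strata and apply Chebyshev's inequality. \qed

\subsection*{Proof of Theorem \ref{clt}}

Write $\hat w_i=\psi(x_i^\top\hat\lambda)$ and $\hat r_i=y_i-x_i^\top\hat\gamma$ for all $i\in U$. Let
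\[
v=f^2\hat V=\sum_{i\in S}\hat w_i(\hat w_i-f)\hat r_i^2,\qquad D_i=\hat w_i\hat r_i/\sqrt v .
\]

\emph{Part (a).} We decrease $c_0$ where necessary. We may assume that $\kappa p\le c_0\sqrt n/2$, since otherwise (\ref{be}) is trivial. Then $t=\sqrt n$ is allowed in Lemma \ref{unif}. Let $\mathcal E$ be the corresponding event.

On $\mathcal E$ we have $|x_i^\top\hat\lambda|\le\ell+1/2$ and $|\hat r_i|\le2L+1$ for all $i\in U$. Also $\sum_{i\in S}r_i^2\ge n/L^2-C\sqrt{nm}$ and $\sum_{i\in S}(\hat r_i-r_i)^2\le Cm$. Hence $cn\le v\le Cn$ and $\max_i|D_i|\le C/\sqrt n$. Put $\Delta=\|\hat\lambda-\lambda^*\|+\|\hat\gamma-\gamma^*\|$ and $\bar B=\sqrt n|B|/N$. Integrating the tail bounds of Theorem \ref{main} over $1\le t\le\sqrt n$ gives
\begin{equation}\label{mom}
E(n\Delta^21_{\mathcal E})\le C\kappa p,\qquad E(|T|1_{\mathcal E})\le C(\sqrt{\kappa p}+E\bar B).
\end{equation}

\emph{Step 1: deleting one unit.} A superscript $(i)$ denotes a quantity computed from $S\setminus\{i\}$. On $\mathcal E$, for $i\in S$, apply Lemma \ref{det} to $(S\setminus\{i\},\hat\lambda,\hat\gamma)$. Here $u_0=-\hat w_ix_i$ and $u_1=-\psi'(x_i^\top\hat\lambda)\hat r_ix_i$, so $\tau\le C\sqrt p$. We obtain
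\[
\|\hat\lambda^{(i)}-\hat\lambda\|+\|\hat\gamma^{(i)}-\hat\gamma\|\le C\sqrt p/n,\qquad
f\Yh^{(i)}=f\Yh-\hat w_i\hat r_i+O(p/n).
\]
Since $\sum_{j\in S}|x_j^\top u|\le Cn\|u\|$ for every $u$, it follows that $|v^{(i)}-v|\le C\sqrt p$. Therefore
\begin{equation}\label{loo}
D_i^{(i)}=D_i+O(pn^{-3/2}),\qquad T^{(i)}=T-D_i+O\{(1+|T|)\sqrt p/n\}.
\end{equation}

\emph{Step 2: a Stein identity.} Fix $z$. The equation
\[
g'(w)-wg(w)=1(w\le z)-\Phi(z)
\]
has an absolutely continuous solution with $|g|\le1$ and $|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemmas 2.2 and 2.3). Define $F_i=D_i^{(i)}g(T^{(i)})$ if these quantities are uniquely defined and $|D_i^{(i)}|\le C_1/\sqrt n$, and $F_i=0$ otherwise. Choose $C_1$ so that the first case always applies on $\mathcal E$. Since $F_i$ does not depend on $\delta_i$,
\begin{equation}\label{zero}
E\sum_i\xi_iF_i=0 .
\end{equation}
On $\mathcal E$ we have $F_i=D_ig(T)$ for $i\notin S$. Using (\ref{loo}) for $i\in S$, we get
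\begin{equation}\label{st}
\sum_i\xi_iF_i=g(T)\sum_i\xi_iD_i-\sum_{i\in S}(1-\pi_i)D_i^2\int_0^1g'(T-sD_i)\,ds
+O\Big(\frac{p+\sqrt p\,|T|}{\sqrt n}\Big).
\end{equation}

Consider the first term. Calibration gives $\sum_i(\delta_i\hat w_i-f)\hat r_i=f(\Yh-Y)$, so
\[
\sum_i\xi_iD_i=T-v^{-1/2}\sum_i(\pi_i\hat w_i-f)\hat r_i .
\]
The last sum equals $fB+\sum_i\pi_i\{\hat w_i-\psi(x_i^\top\lambda^*)\}\hat r_i$. Replacing $\hat r_i$ by $r_i$ here costs $O(n\Delta^2)$. After this replacement, the linear term of the Taylor expansion around $\lambda^*$ vanishes by (\ref{pop}), and the remainder is $O(n\Delta^2)$. Thus
\[
\sum_i\xi_iD_i=T+O(\bar B+\sqrt n\,\Delta^2).
\]

For the second term, put $\alpha_i=\hat w_i(\hat w_i-f)\hat r_i^2/v$ for $i\in S$. These numbers are nonnegative and sum to one. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in S}|(1-\pi_i)D_i^2-\alpha_i|\le\frac Cn\sum_{i\in S}|\pi_i\hat w_i-f|
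\le\frac C{\sqrt n}\Big\{\sum_i(\pi_i\hat w_i-f)^2\Big\}^{1/2}\le C(\varepsilon+\Delta).
\]

\emph{Step 3: conclusion.} Let $\tilde T=T1_{\mathcal E}$. On $\mathcal E$, draw an index $I$ with probabilities $\alpha_i$ and an independent uniform variable $W$ on $[0,1]$, and set $T^\circ=T-WD_I$. Outside $\mathcal E$, set $T^\circ=0$. Then $|T^\circ-\tilde T|\le C/\sqrt n$.

We always have $|\sum_i\xi_iF_i|\le C(|S|+n)/\sqrt n$, and (C2) gives $E|S|^2\le Cn^2$. So the complement of $\mathcal E$ contributes at most $C\sqrt n\,e^{-\sqrt n/2}$ to (\ref{zero}). Let $R_n=\kappa p/\sqrt n+E\varepsilon+E\bar B$. Taking expectations in (\ref{st}) and using (\ref{mom}), we find
\[
|Eg'(T^\circ)-E\{\tilde Tg(\tilde T)\}|\le CR_n .
\]
Also $|\tilde Tg(\tilde T)-T^\circ g(T^\circ)|\le C(1+|\tilde T|)/\sqrt n$. The equation for $g$ now gives $|P(T^\circ\le z)-\Phi(z)|\le CR_n$ for every $z$. Since $|T-T^\circ|\le C/\sqrt n$ on $\mathcal E$ and $\Phi$ is Lipschitz, (\ref{be}) follows.

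To express the bound through $\varepsilon_0$, consider the map $\lambda\mapsto N^{-1}\sum_i\pi_i\rho^{(1)}(x_i^\top\lambda)x_i$. Its Jacobian is at least $L^{-2}I_p$ on the convex set $\{\lambda:\max_i|x_i^\top\lambda|\le\ell\}$. For any $\phi$ in this set, therefore,
\begin{equation}\label{mono}
\|\lambda^*-\phi\|\le\frac CN\Big\|\sum_i\{\pi_i\rho^{(1)}(x_i^\top\phi)-1\}x_i\Big\|.
\end{equation}
For the minimizing $\phi$, the right side is at most $C\varepsilon_0$ by (C1). Hence $\varepsilon\le C\varepsilon_0$ and $|B|\le2LN\varepsilon\le CN\varepsilon_0$.

\emph{Part (b).} Apply the proof of Theorem \ref{main} with $y\equiv0$ and with $t\to\infty$ slowly. With probability tending to one, Lemma \ref{unif}(i) holds and $f+1/L\le\hat w_i\le L$ for all $i$. Condition on such a sample. Then $f(\Yh-Y)=\sum_i(\delta_i\hat w_i-f)e_i$. The coefficients are bounded. Because $\sum_{i\in S}\hat w_i=fN$, their sum of squares is $v_0=\sum_{i\in S}\hat w_i(\hat w_i-f)\asymp n$. By Lindeberg's theorem, $f(\Yh-Y)/(\sigma\sqrt{v_0})\to N(0,1)$.

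The weak law of large numbers gives $\sum_{i\in S}\hat w_i(\hat w_i-f)e_i^2/v_0\to\sigma^2$. With $q_i=\psi'(x_i^\top\hat\lambda)$,
\[
E\Big[\sum_{i\in S}q_i(\hat r_i-e_i)^2\Bigm|\delta\Big]
=\sigma^2\,{\rm tr}\Big\{\Big(\sum_{i\in S}q_ix_ix_i^\top\Big)^{-1}\sum_{i\in S}q_i^2x_ix_i^\top\Big\}\le L\sigma^2p=o(n).
\]
Thus $v/v_0\to\sigma^2$ in probability. \qed

\subsection*{Proof of Theorem \ref{ex}}

\emph{Part (a).} Let $\bar x=n_0^{-1}\sum_{j\in S}x_j$ and $\bar x_{-i}=\bar x-\delta_ix_i/n_0$. Then
\[
{\rm logit}\,\pi_i=\log(n_0/N)+n_0\{\Lambda(\bar x_{-i}+x_i/n_0)-\Lambda(\bar x_{-i})\}.
\]
The second term is bounded. So $n\asymp n_0$, (C2) holds and Remark \ref{auto} applies. Changing one $\delta_j$ changes this term by $O(\kappa_0/n)$, and hence changes $\pi_i$ by $O(\kappa_0/N)$. Thus $\kappa\le C\kappa_0$. The term also equals $x_i^\top\nabla\Lambda(\bar x)+O(\kappa_0/n)$, so $\varepsilon_0\le C\kappa_0/n$. Apply Theorem \ref{clt}(a).

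\emph{Part (b).} Let $H_{ij}=bA_{ij}/d-b\,x_i^\top\Gamma x_j/N$ for all $i,j$. Then
\[
{\rm logit}\,\pi_i=x_i^\top\theta+u_i,\qquad u=H\delta,\qquad\theta=\theta_0+b\Gamma N^{-1}\sum_{j\in S}x_j,
\]
and $\theta$ lies in a fixed ball. Put $s_i=s_i(\theta)=1/(1+e^{-x_i^\top\theta})$ and $\zeta=N/d+\log N$. Let $a=a(\theta)$ denote any of the $p+1$ vectors with entries $(1-s_i)y_i$ or $(1-s_i)x_{ik}$, $k\le p$.

With probability tending to one, the network has maximum degree at most $2d$ and satisfies
\begin{equation}\label{graph}
\|H\|\le C/\sqrt d,\qquad\sup_\theta|a(\theta)^\top Hs(\theta)|\le C\zeta .
\end{equation}
The degree bound follows from Chernoff's inequality. The spectral bound follows from Theorem 5.2 of Lei and Rinaldo (2015). That theorem states that if edges are independent with probabilities at most $d/N$ and $d\ge c\log N$, then $\|A-EA\|\le C\sqrt d$ with probability at least $1-N^{-1}$. For the last bound, fix $\theta$. Up to $O(1)$, the form $a^\top Hs$ is a sum of independent centered terms of size $O(1/d)$ and total variance $O(N/d)$. Apply Bernstein's inequality on an $N^{-1}$-net of the ball. Moving to the nearest net point costs $O(1)$.

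Condition on such a network. The logits are bounded and $\kappa=1$, so $n\asymp N$ and Remark \ref{auto} applies. We have $\|\pi-s\|\le\|u\|\le C\sqrt{N/d}$, and hence $\varepsilon\le C\varepsilon_0\le C/\sqrt d$. Write
\begin{equation}\label{three}
a^\top u=(Ha)^\top\xi+a^\top Hs+(Ha)^\top(\pi-s).
\end{equation}
Here $\|Ha\|\le C\sqrt{N/d}$ and $\|Ha\|_\infty\le C$. By Lemma \ref{bern} on the same net, the first term is $O(\zeta)$ uniformly in $\theta$, with probability at least $1-N^{-1}$. The second term is $O(\zeta)$ by (\ref{graph}), and the third is $O(N/d)$.

Since $\pi_i/s_i-1=(1-s_i)u_i+O(u_i^2)$, both $\sum_i(\pi_i/s_i-1)x_i$ and $\sum_i(\pi_i/s_i-1)y_i$ are $O(\zeta)$ on this event. Let $\phi$ satisfy $\rho^{(1)}(x_i^\top\phi)=1/s_i$ for all $i$. By (\ref{mono}),
\begin{equation}\label{h}
\|\lambda^*-\phi\|\le C\zeta/N,
\end{equation}
so $B=\sum_i(\pi_i\omega_i^*-1)y_i=O(\zeta)$. As $|B|\le CN$ always, $E(|B|\mid A)\le C\zeta$. The two claims now follow from Theorems \ref{main} and \ref{clt}(a).

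\emph{Part (c).} Split the population into three equal groups with $z_i=-1,0,1$. Take $x_i=(1,\sqrt{3/2}\,z_i)^\top$, $y_i=z_i^2$, $x_i^\top\theta_0=2+z_i$, $x_i^\top\Gamma x_j=1$ and $b=1$. We keep the notation of part (b), except that we redefine $a$. Let $r^0$ be the residual of the population regression of $y$ on $x$ with weights $1-s_i$, and put $a_i=(1-s_i)r_i^0$. Write $\langle\cdot\rangle$ for averages over $U$, with products of vectors taken entrywise.

The vector $a$ is nonzero, constant on groups, and satisfies $\sum_ia_ix_i=0$. Its three values are therefore proportional to $(1,-2,1)$. The logits $x_i^\top\theta=2+|S|/N+z_i$ lie in $[1,4]$, where the logistic function is strictly concave. By compactness,
\begin{equation}\label{nz}
\langle a\rangle=0,\qquad|\langle as\rangle|\ge c .
\end{equation}

We first expand $B$ to second order. We have $u=H\xi+Hs+H(\pi-s)$. Lemma \ref{bern}, applied to each row of $H$, gives $\|H\xi\|_\infty=o_p(1)$. By Chernoff's inequality, every unit has $\{1+o_p(1)\}d/3$ neighbours in each group, uniformly. Hence $\|Hs\|_\infty=o_p(1)$. The absolute row sums of $H$ are at most $3$, and $|\pi_i-s_i|\le|u_i|/4$. So $\|u\|_\infty\le o_p(1)+\frac34\|u\|_\infty$, that is, $\|u\|_\infty=o_p(1)$.

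By (\ref{h}), $\omega_i^*-1/s_i=(1/s_i-1)x_i^\top h+O(\|h\|^2)$, where $h=\lambda^*-\phi=O_p(1/d)$. Since $\sum_ia_ix_i=0$, this gives $\sum_i\pi_i(\omega_i^*-1/s_i)r_i^0=O_p(Nd^{-3/2})$. Expanding $\pi_i/s_i$ in $B=\sum_i(\pi_i\omega_i^*-1)r_i^0$, we obtain
\begin{equation}\label{B2}
B=a^\top u+\tfrac12\sum_ia_i(1-2s_i)u_i^2+o_p(N/d).
\end{equation}

Let $g,g',g''$ be group indicators. Put $M=H\,{\rm diag}(g)H$, and let $M_0$ be its off-diagonal part. Both matrices have norm $O(1/d)$. We use four facts.
\begin{enumerate}
\item[(i)] $M_{jj}=\{\langle g\rangle+o_p(1)\}/d$ uniformly in $j$. This follows from the neighbour counts above and $d=o(N)$.
\item[(ii)] $g'^\top Mg''=(N/d)\{\langle g\rangle\langle g'g''\rangle+o_p(1)\}$. The diagonal of $H$ contributes $O(1)$. The rest is a quadratic form in the independent centered edge variables, which have variance $(1-d/N)/(Nd)$ and fourth moment at most $1/(Nd^3)$. Its mean is as stated. It has bounded coefficients, $O(N^2)$ squares and $O(N^3)$ products of adjacent edges, so its variance is $O(N/d^2)$.
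\item[(iii)] If $w$ depends only on the network and $\|w\|=O(\sqrt N/d)$, then $w^\top(\delta-s)=o_p(N/d)$. This follows from Lemma \ref{bern} and $\|\pi-s\|\le C\sqrt{N/d}$.
\item[(iv)] $Q=\xi^\top M_0\delta$ is $o_p(N/d)$. Changing one $\delta_j$ moves both $\delta$ and $\xi$ by $O(1)$ in Euclidean norm, so it moves $Q$ by $O(\sqrt N/d)$. Since $(M_0\delta)_j$ does not depend on $\delta_j$, (\ref{ibp}) gives
\[
E(Q^2\mid A)\le C(\sqrt N/d)\,E(\|M_0\delta\|_1\mid A)\le CN^{3/2}/d^2 .
\]
\end{enumerate}
The vectors $a$, $s$, $s(1-s)$ and $a(1-2s)$ are linear combinations of the three group indicators, with bounded random coefficients. So these facts extend to them by linearity.

In (\ref{three}), the first two terms are $O_p(\sqrt{N/d})$. In the third, $\pi_i-s_i=\{s_i(1-s_i)+o_p(1)\}u_i$ uniformly in $i$. By (iii) and then (ii),
\[
a^\top u=a^\top H\,{\rm diag}\{s(1-s)\}H\delta+o_p(N/d)
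=(N/d)\{\langle s(1-s)\rangle\langle as\rangle+o_p(1)\}.
\]
Next, $\delta^\top M_0\delta=Q+(\pi-s)^\top M_0\delta+s^\top M_0\delta$. The middle term is $O(Nd^{-3/2})$. By (iii), the last term is $s^\top M_0s+o_p(N/d)$, which is $o_p(N/d)$ by (i) and (ii). Lemma \ref{bern} also gives $|S|/N=\langle s\rangle+o_p(1)$. With (i) and (iv), we conclude that
\[
\sum_ig_iu_i^2=\sum_jM_{jj}\delta_j+\delta^\top M_0\delta=(N/d)\{\langle g\rangle\langle s\rangle+o_p(1)\}.
\]
Substituting into (\ref{B2}) and using $\langle a\rangle=0$ gives
\[
B=-(N/d)\{\langle s^2\rangle\langle as\rangle+o_p(1)\}.
\]
By Theorem \ref{main}, $\Yh-Y=B+O_p(\sqrt N)$. By the proof of Theorem \ref{clt}, $\hat V\asymp N$ with probability tending to one. Since $d=o(\sqrt N)$, (\ref{nz}) shows that $|T|\to\infty$ in probability. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24, 179--195.
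\item Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statist. Sci.} 32, 190--205.
\item Brock, W. A. and Durlauf, S. N. (2001). Discrete choice with social interactions. \emph{Rev. Econ. Stud.} 68, 235--260.
\item Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B} 78, 673--700.
\item Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{J. Amer. Statist. Assoc.} 115, 2011--2021.
\item Comets, F. and Jan\v zura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{J. Appl. Probab.} 35, 608--621.
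\item Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv preprint.
\item Deb, N. and Mukherjee, S. (2023). Fluctuations in mean-field Ising models. \emph{Ann. Appl. Probab.} 33, 1961--2003.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\item Ellis, R. S. and Newman, C. M. (1978). The statistics of Curie--Weiss models. \emph{J. Stat. Phys.} 19, 149--161.
\item Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22, 89--103.
\item Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.
\item Kwon, Y., Kim, J. K. and Qiu, Y. (2024a). Generalized entropy calibration for analyzing voluntary survey data. arXiv:2412.12405.
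\item Kwon, Y., Kim, J. K. and Qiu, Y. (2024b). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.
\item Lee, S. Y. and Kim, J. K. (2026). MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.
\item Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.
\item Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 215--237.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv preprint.
\item Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
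\end{list}

\end{document}
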